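# A short proof that AUC can be maintained in a sliding window

Claude

*Autonomous unpublished manuscript*

**Abstract.** The area under the ROC curve (AUC) of the latest $k$ predictions is a common way to track a classifier on a data stream. Tatti showed that it can be maintained with relative error $\epsilon/2$ in $O((\log k)/\epsilon)$ time per update, and later that it can be maintained exactly in $O(\log k)$ time. Both proofs use rank queries, and both take the theory of self-balancing search trees as given.

We prove the exact bound, and hence the approximate one, with neither ingredient. The proof consists of two short inductions. The first shows that one four-line procedure handles both additions and removals and keeps a tree balanced without ever testing for imbalance. The second shows that the AUC can be read from the root of this tree. The algorithm is deterministic, the time bound is worst-case, and scores may be tied.

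## 1 Introduction

Suppose that a classifier gives a score to each event in a stream, and that the true label is revealed afterwards. To notice when the classifier deteriorates, we want to know, after every event, the AUC of the last $k$ events. Recomputing it takes time linear in $k$, even if the window is kept sorted [3].

The main theorem of Tatti [10] states that an estimate $\widetilde{auc}$ with
$$|\widetilde{auc}-auc|\le \epsilon\cdot auc/2$$
can be maintained in $O((\log k)/\epsilon)$ time per update. The simplest earlier proof that we know is in a later paper by the same author [11, Section 4], which obtains the exact value in $O(\log k)$ time. That proof works out how the AUC changes when a point is added or removed. It then evaluates the change by a rank query in an augmented red-black or AVL tree.

Here we give a simpler proof of the same bound. It rests on two observations.

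(*i*) The change in AUC need not be computed. The unnormalized AUC of a range of scores is determined by three numbers from each of its parts, so every node of a tree can store its own value.

(*ii*) Balancing needs no case analysis. We descend into two neighboring subtrees at once, and on the way back we regroup their children in pairs. Two subtrees have 4 to 6 children, the update turns these into 3 to 7, and regrouping gives 1 to 3 subtrees. So a change of at most one node on one level causes a change of at most one node on the next.

Section 2 fixes the notation. Section 3 builds the tree, and Section 4 derives the theorem. The proof uses no outside result. Section 5 compares it with the earlier proofs and credits the ideas that it borrows, and Section 6 contains closing remarks.

## 2 Preliminaries

The window $W$ is a multiset of at most $k$ points $(s,\ell)$, where $k\ge2$. Here $s$ is a real score and $\ell\in\{0,1\}$ is a label. A point is *positive* if $\ell=1$ and *negative* otherwise. As in [10], a small score suggests a positive label.

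For a multiset $X$ of points, let $P(X)$ and $N(X)$ be the numbers of positive and negative points in $X$. The Mann–Whitney statistic [9] of $X$ is
$$
U(X)=\sum_{(s,1)\in X}\ \sum_{(t,0)\in X} f(s,t),
\qquad
f(s,t)=\begin{cases}1& s<t,\\ 1/2& s=t,\\ 0& s>t.\end{cases}
$$
The AUC of the window is
$$
auc=\frac{U(W)}{P(W)\,N(W)}, \tag{1}
$$
and it is defined whenever both labels occur. Collecting the terms of $U(W)$ by the value of $t$ gives the formula used in [10, Eq. 1].

As in [10, 11], it takes constant time to compare two scores, to follow a pointer, or to do arithmetic on counters. All our counters are multiples of $1/2$ between $0$ and $k^2$.

## 3 Supporting data structure for computing AUC

We first describe the tree and then the procedure that updates it.

### 3.1 Data structure

A *tree of height $0$* is a leaf. A *tree of height $h+1$* is a node whose children form a list of two or three trees of height $h$. We identify a tree with its root.

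We represent $W$ by a tree $T$ with one leaf for each distinct score, in increasing order from left to right. A leaf $v$ stores its score $s(v)$, the numbers $p(v)$ and $n(v)$ of positive and negative points with that score, and
$$
u(v)=p(v)\,n(v)/2. \tag{2}
$$
There are also two sentinel leaves, with scores $-\infty$ and $+\infty$ and with zero counters.

A node $v$ with children $c_1,\dots,c_d$ stores $s(v)=s(c_1)$, which is the smallest score below $v$, together with
$$
p(v)=\sum_i p(c_i),\qquad n(v)=\sum_i n(c_i),\qquad
u(v)=\sum_i u(c_i)+\sum_{i<j}p(c_i)\,n(c_j). \tag{3}
$$
These values are computed in constant time when the node is created. We never modify a node afterwards, so Eqs. 2 and 3 hold at all times.

The tree has at most $k+2$ leaves, and every inner node has at least two children. Hence its height is at most $\log_2(k+2)$, and it has $O(k)$ nodes.

### 3.2 Update procedure

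Let $x$ be a *change*, that is, the addition of one point or the removal of one point that is present. Let $\sigma$ be the score of this point.

To *apply* $x$ to a sorted list of leaves, take out the leaf with score $\sigma$ and read its counts $(p,n)$, using $(0,0)$ if there is no such leaf. Adjust the appropriate count by one. Unless both counts are now zero, put a new leaf with score $\sigma$ and these counts in its sorted position. The length of the list changes by at most one.

For a list $L$ of at least two trees of equal height, $\mathrm{Pair}(L)$ cuts $L$ into consecutive pairs, the last group being a triple if $|L|$ is odd. It creates a parent for each group and returns the list of these $\lfloor |L|/2\rfloor$ parents. The sequence of leaves stays the same.

**Algorithm 1.** $\mathrm{Update}(L,x)$, where $L=(v_1,\dots,v_m)$ is a list of trees of equal height.

1. If the trees are leaves, return $L$ with $x$ applied.
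2. Let $i$ be the largest index such that $i<m$ and $s(v_i)\le\sigma$.
3. Let $M$ list the children of $v_i$ followed by the children of $v_{i+1}$.
4. Return $L$ with $v_i,v_{i+1}$ replaced by the trees in $\mathrm{Pair}(\mathrm{Update}(M,x))$.

The next lemma is the whole balancing argument.

**Lemma 1.** *Let $L=(v_1,\dots,v_m)$ be a list of $m\ge2$ trees of height $h$ whose leaves have strictly increasing scores. Assume that $s(v_1)\le\sigma$ and, if $x$ is a removal, that the point is counted in a leaf of $L$. Then $\mathrm{Update}(L,x)$ returns $m-1$, $m$ or $m+1$ trees of height $h$, whose leaves are the leaves of $L$ with $x$ applied.*

*Proof.* We use induction on $h$. The case $h=0$ is line 1, so let $h>0$.

The index $i$ exists because $m\ge2$ and $s(v_1)\le\sigma$. The leaves to the left of $v_i$ have scores smaller than $s(v_i)\le\sigma$. If there are leaves to the right of $v_{i+1}$, then $i+1<m$, so $s(v_{i+1})>\sigma$ by the choice of $i$, and their scores exceed $\sigma$. Thus applying $x$ to the leaves of $L$ amounts to applying it to the leaves of $M$. In particular, a point to be removed is counted in $M$.

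The list $M$ consists of 4 to 6 trees of height $h-1$, and its smallest score is $s(v_i)\le\sigma$. By induction, $\mathrm{Update}(M,x)$ applies $x$ and returns 3 to 7 trees of height $h-1$. From these, $\mathrm{Pair}$ makes 1 to 3 trees of height $h$, which take the place of two trees of $L$. ∎

To update $T$, we call $\mathrm{Update}$ on the list of children of the root, and then apply $\mathrm{Pair}$ to the result as long as more than one tree remains.

Lemma 1 applies because the root has two or three children and the smallest score is $-\infty$. It yields one to four trees, so at most two calls of $\mathrm{Pair}$ leave a single tree. This tree has the correct leaves and is the new $T$. It contains both sentinels, so its root again has children.

## 4 Computing AUC efficiently

It remains to show that the root holds the three numbers in Eq. 1. For a node $v$ of $T$, let $W_v$ consist of the points of $W$ that are counted in the leaves of the subtree $v$.

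**Lemma 2.** *Every node $v$ of $T$ satisfies $p(v)=P(W_v)$, $n(v)=N(W_v)$ and $u(v)=U(W_v)$.*

*Proof.* The first two claims hold because counts add up. For the third, we use induction on the height. In a leaf, each of the $p(v)n(v)$ positive–negative pairs is tied and contributes $1/2$, in agreement with Eq. 2.

Now let $v$ have children $c_1,\dots,c_d$. Consider the pairs whose positive point is in $W_{c_i}$ and whose negative point is in $W_{c_j}$. If $i=j$, they contribute $u(c_i)$ in total, by induction. Since the leaves are sorted, they contribute $p(c_i)n(c_j)$ if $i<j$, and nothing if $i>j$. Summing over $i$ and $j$ gives Eq. 3. ∎

We can now prove the exact bound of [11].

**Proposition 1.** *The exact AUC of a multiset of at most $k$ points can be maintained deterministically in $O(k)$ space and $O(\log k)$ worst-case time per addition or removal.*

*Proof.* Start with a root above the two sentinels, and handle each change as in Section 3.2. Every call of $\mathrm{Update}$ receives at most six trees, does constant work, and makes at most one recursive call, one level lower. A change therefore takes $O(\log k)$ time. Replaced nodes are freed, so the space is $O(k)$. By Lemma 2 and Eq. 1, we have
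$$auc=\frac{u(r)}{p(r)\,n(r)},$$
where $r$ is the root of $T$. ∎

The main theorem of [10] follows.

**Theorem 1.** *For every $\epsilon>0$, an estimate $\widetilde{auc}$ with $|\widetilde{auc}-auc|\le\epsilon\cdot auc/2$ can be maintained deterministically over a sliding window of length $k$ in $O((\log k)/\epsilon)$ worst-case time per update.*

*Proof.* If $\epsilon\ge2$, the constant $0$ is a valid estimate and needs no updating. Otherwise, keep the window in a queue. Sliding it is one removal followed by one addition. Proposition 1 gives error zero in $O(\log k)$ time, and $\log k\le 2(\log k)/\epsilon$. ∎

The exact value also meets the alternative guarantee $(1-auc)\,\epsilon/2$ discussed in [10].

## 5 Related work

Brzezinski and Stefanowski [3] proposed monitoring AUC in a sliding window, at linear cost per update. Tatti [10] reduced the cost by merging neighboring scores into $O((\log k)/\epsilon)$ groups. His proof maintains two red-black trees and two weighted linked lists. It bounds the error, bounds the number of groups, and restores two invariants after each update. We keep only its per-score counters, subtree counts and sentinels.

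The statement of Proposition 1 is due to Tatti [11], whose proof is the nearest to ours. The two proofs compare as follows.

| Step | In [11, Section 4] | Here |
|---|---|---|
| Obtaining $U$ | One proposition for additions and one for removals | One identity (Lemma 2) |
| Counting the points below a score | A query algorithm with a loop invariant | Not needed |
| Keeping the counters correct | Repairs along ancestors and after rotations | Not needed, since nodes never change |
| Balancing | Insertion, deletion and height bound for red-black or AVL trees, taken as known | Proved in full (Section 3) |

Our proof is also the shorter one if balanced trees are taken as known, because then only Lemma 2 remains. Indeed, in a red-black tree with one node per score, regard the left subtree, the node's own score and the right subtree as three children in Eq. 3. The triple $(p,n,u)$ is then computable in constant time from a node and its two children. Any such attribute can be maintained in logarithmic time under insertions and deletions [4, Theorem 14.1].

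Both of our observations have classical origins. Eq. 3 is the divide-and-conquer recurrence for counting inversions, which underlies Knight's merge sort method for Kendall's tau [8]. Bell et al. [2] use this kind of recursion for AUC, over a fixed binary partition of a discrete domain, to estimate AUC under local differential privacy.

The trees of Section 3 are Hopcroft's 2–3 trees [1]. Repairing a node by fusing it with a sibling and splitting the result is a familiar B-tree technique. The finger trees of Hinze and Paterson [5] cache associative summaries in immutable nodes, and their concatenation regroups short lists into nodes of size two or three. Algorithm 1 performs this regrouping unconditionally on every level, which removes the usual split, borrow and merge cases. We claim no priority for these ingredients. Our contribution is the short, complete proof assembled from them.

Hu, van Melkebeek and Morgan [6, Theorem 9] show that counting the cross inversions between sets of sizes $a\le b$ requires $\Omega((a+b)\log a)$ comparisons. Adding $k$ points, half of them positive, and reading off $U$ solves this problem for $a=b=k/2$. So the time bound of Proposition 1 is optimal among exact comparison-based algorithms. For background on comparison-based sorting and searching, see Knuth [7].

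## 6 Concluding remarks

We have proved from first principles that AUC can be maintained exactly in $O(\log k)$ worst-case time per update, which implies the approximation theorem of [10]. Our aim was a simple proof, and we have not measured running times. The procedure rebuilds up to three nodes per level, so it may be slower than a tuned red-black tree by a constant factor.

The proof never uses the fact that a count changes by exactly one. Suppose that points have positive weights and that a pair counts with the product of its weights. Let $p$ and $n$ be total weights, and assume that exact arithmetic on weights takes constant time. Then both lemmas hold as written, and the update time remains $O(\log k)$. This covers the weighted case raised at the end of [10], to which the method of [11] can also be adapted.

## References

1. A. V. Aho, J. E. Hopcroft, J. D. Ullman. *The Design and Analysis of Computer Algorithms.* Addison-Wesley, 1974.
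2. J. Bell, A. Bellet, A. Gascón, T. Kulkarni. Private protocols for U-statistics in the local model and beyond. AISTATS 2020. arXiv:1910.03861.
3. D. Brzezinski, J. Stefanowski. Prequential AUC: properties of the area under the ROC curve for data streams with concept drift. *Knowledge and Information Systems* 52, 2017.
4. T. H. Cormen, C. E. Leiserson, R. L. Rivest, C. Stein. *Introduction to Algorithms*, 3rd edition. MIT Press, 2009.
5. R. Hinze, R. Paterson. Finger trees: a simple general-purpose data structure. *Journal of Functional Programming* 16, 2006.
6. I. Hu, D. van Melkebeek, A. Morgan. Lower bound techniques in the comparison-query model and inversion minimization on trees. arXiv:2211.12441.
7. D. E. Knuth. *The Art of Computer Programming, Volume 3: Sorting and Searching*, 2nd edition. Addison-Wesley, 1998.
8. W. R. Knight. A computer method for calculating Kendall's tau with ungrouped data. *Journal of the American Statistical Association* 61, 1966.
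9. H. B. Mann, D. R. Whitney. On a test of whether one of two random variables is stochastically larger than the other. *Annals of Mathematical Statistics* 18, 1947.
10. N. Tatti. Efficient estimation of AUC in a sliding window. ECML PKDD 2018. arXiv:1902.00632.
11. N. Tatti. Maintaining AUC and $H$-measure over time. *Machine Learning* 111, 2022. arXiv:2112.06160.
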